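# Data length for identification of diffusively coupled linear networks from few excitation signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** One excitation signal can suffice for consistent identification of a fully measured diffusively coupled network. This paper determines how much data is needed when few signals are used. We consider uniformly damped second order networks with $L$ nodes and maximum degree $d$, driven by $K$ bounded signals. The disturbance is Gaussian sensor noise, or Gaussian noise with a freely parametrized rational model. For couplings of size $1/L$, static actuators, and the worst network with polynomially separated poles and polynomially bounded residues, establishing the topology takes $L^{\Theta(1+d/K)}$ samples when the coupling values are unknown. When they have a common known value and $d\le L^{0.99}$, it takes $L^{\Theta(1+\sqrt{d/K})}$ samples. For a uniformly random graph of nearly identical nodes and one signal, the two lengths are $e^{\Theta(L\log L)}$ and $e^{\Theta(\sqrt{L\log L})}$. The lower bounds hold for all actuator gains, adaptive inputs and estimators. The upper bounds are attained by random gains acting on all nodes. With unknown coupling values, actuator filters with $\nu$ taps leave the order of the exponent unchanged if $K\nu\le d/1000$, but make the data length polynomial if $K\nu\ge60d$.

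## I. Introduction

### A. Diffusively coupled networks

A network of $L$ masses joined by springs and dampers obeys
$$M\ddot w(t)+D\dot w(t)+Hw(t)=u(t),$$
where $M$ is diagonal, and $D$ and $H$ are each the sum of a diagonal matrix and a Laplacian. RLC circuits lead to the same equation.

Kivits and Van den Hof [1] describe such networks by a model $A(q^{-1})w=B(q^{-1})r+F(q)e$ with symmetric $A$. They show that, with all nodes measured, one excitation signal gives consistent estimates of the components and the topology, under coprimeness, diagonality, scaling and informativity conditions [1, Prop. 5, Thm. 1]. The rank conditions needed for directed networks disappear [1, Remark 1]. Their four-node simulation is markedly more accurate with three signals than with one. They do not analyze how this effect grows with the network.

### B. Network identification from finite data

Earlier work falls into three categories. The first assumes exact data. Directed networks with arbitrary link dynamics need as many targeted inputs as nodes [2]. With in-degree $d$, about $2d$ experiments suffice under a rank condition [3].

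In the second category, white process noise excites every node. The data length can then be logarithmic in $L$, for sparse systems [4], [5] and for symmetric ones [6].

The third category concerns under-excited systems. Tsiamis and Pappas [7] construct a weakly coupled chain that needs exponentially many samples. They also give an upper bound that is exponential in the controllability index, which is at least $L/K$ when only $K$ signals drive the state. The underlying decay of Gramian eigenvalues appears in [8]. Sun, Li and Mo [9] prove a Cramér–Rao bound for poles that is superpolynomial in the state dimension divided by the product of the numbers of inputs and outputs. That ratio is bounded when all nodes are measured. Networks with nearly equal responses are characterized in [10].

These results do not tell how the data length depends on the degree and the number of excitations, or how much is gained by knowing the signs or values of the components.

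### C. Research objective and contribution

The objective is to find how far the single-excitation result of [1] can be strengthened to a finite-data guarantee. Let $K$ signals enter through known filters with $\nu$ taps. Theorem 4 gives the following data lengths for the best actuator and the worst network with polynomially separated poles and polynomially bounded residues. The table assumes couplings of size $1/L$, $3\le d\le L^{0.99}$, and the damping and noise conditions of Sections II and III. The theorem also covers denser graphs.

| Actuator | Unknown coupling values | Common known value |
|---|---|---|
| $\nu=1$ | $L^{\Theta(1+d/K)}$ | $L^{\Theta(1+\sqrt{d/K})}$ |
| $K\nu\le d/1000$ | $L^{\Theta(d/K)}$ | $L^{\Theta(\min\{\sqrt{d/K},\,d/(K\nu)\})}$ |
| $K\nu\ge60d$ | $L^{\Theta(1)}$ | $L^{\Theta(1)}$ |

A condition relating the excitation to the degree thus returns as soon as the data length must be polynomial. The lower bounds do not rely on attenuation along a chain. They hold even if the actuator reaches every node and is designed with knowledge of the true network.

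Several ingredients are classical. The change-of-measure argument is standard [7], [11]. The square root reflects the $\log^2(1/\varepsilon)$ metric entropy of analytic functions [12], brought into system theory by Zames [13]. Random observation of sparse states is studied in [14], [15], and random convolutions in [16]. Our separate treatment of responses with few modes resembles that of periodic orbits in [17], and uses an interpolation estimate familiar from super-resolution [18].

Sections II and III specify the networks and the experiment. Sections IV and V prove the lower and upper bounds, and Section VI shows that they match. Section VII discusses the assumptions and Section VIII concludes.

We use the following notation. We write $x=q^{-1}$, and $\|\cdot\|$ for the Euclidean or spectral norm. A function $G$ analytic on the closed unit disk has Taylor coefficients $G_k$ and norm $\|G\|_\infty=\max_{|x|=1}\|G(x)\|$. For vector functions, $\|g\|_2^2=\sum_k\|g_k\|^2\le\|g\|_\infty^2$. The $k$-th largest singular value is $\mathrm{sv}_k$, taken as zero beyond the rank, and $e_j$ is a coordinate vector. Positive constants $c,C$, and those implied by $\asymp$, depend only on the noise level $\sigma$ introduced below. Throughout, $L$ exceeds a sufficiently large constant.

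## II. Physical network

As in [1], we discretize by backward differences. With unit sampling interval and $p=1-x$, a network is described by
$$A(x)=Mp^2+Dp+H,\qquad D=X_1+Y_1,\qquad H=X_0+Y_0 .$$

**Definition 1 (Network classes).** Let $3\le d<L$ and $0<\kappa\le1/d$. The class $\mathcal C_{\rm u}$ consists of the networks for which:

- $M,X_0,X_1$ are diagonal with entries in $[1,2]$;
- $Y_0$ (springs) and $Y_1$ (dampers) are Laplacians with edge weights in $[\kappa/2,2\kappa]$;
- the union of their graphs is connected and has maximum degree at most $d$.

In the subclass $\mathcal C_{\rm k}$, every edge weight equals $\kappa$. The *topology* is the pair of edge sets of $Y_0$ and $Y_1$.

The masses and ground connections are unknown in both classes. Note that $\|Y_i\|\le4$. We write
$$S=d\log(eL/d).$$
A node has at most $e^S$ possible neighbor sets, and $L\le e^S$.

**Lemma 1 (Uniform stability).** There are absolute constants $\rho_0<1$ and $C_0$ such that, for all real symmetric $M,D,H$ between $I$ and $7I$,
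$$\|A^{-1}(x)\|\le C_0\quad\text{for }|x|\le1/\rho_0 .$$
Moreover, $\sum_k\|A_k\|\le49$, and all zeros of $\det A$ satisfy $|x|\le9$.

*Proof.* For a complex unit vector $u$, the number $u^*A(x)u$ is a quadratic in $p$ with coefficients in $[1,7]$. Its zeros have $\operatorname{Re}p<0$ and $1/8<|p|\le8$, hence $\sqrt{1+1/64}<|x|\le9$. By compactness, its modulus is uniformly bounded below on $|x|\le1.005=:1/\rho_0$. Finally, $A_0=M+D+H$, $A_1=-2M-D$ and $A_2=M$. ∎

## III. Identification set-up

### A. Experiment

Let $1\le K,\nu\le L^2$. An *actuator* is a known real $L\times K$ polynomial matrix $B$ of degree less than $\nu$, with $\|B\|_\infty\le1$. It is *static* if its degree is zero. The data are
$$w(t)=T(q^{-1})r(t)+v(t),\qquad T=A^{-1}B,\qquad t=1,\dots,N .$$
The input vanishes for $t\le0$ and satisfies $\|r(t)\|\le1$. It may depend on past measurements and on independent randomness.

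The disturbance $v$ is stationary, zero-mean and Gaussian, with a rational spectrum satisfying $\sigma^{-2}I\preceq\Phi_v\preceq\sigma^2I$. We keep $\Phi_v$ fixed when $A$ varies, and it may be disclosed to the user.

This is a submodel of the model in [1]. Indeed, write $v=V\bar e$ with $\bar e$ white and $V$ monic, stable and stably invertible. Every $A$ realizes this disturbance through $F=AVA_0^{-1}$ and $e=A_0\bar e$. White sensor noise corresponds to the second order polynomial $F=AA_0^{-1}$.

For a second network $A'=A+\Delta$, with $T'=A'^{-1}B$, we will repeatedly use
$$A'(T-T')=\Delta T. \tag{1}$$

### B. Data length

The classes contain networks that a given actuator cannot identify, so we allow a procedure to withhold its answer.

**Definition 2 (Data length).** Fix $B$ and a class $\mathcal C$. A procedure chooses the inputs and then either announces a topology or abstains. It is *sound* if, for every network in $\mathcal C$, it announces a wrong topology with probability at most $0.1$. The data length $N(A,B;\mathcal C)$ is the least $N\ge1$ for which some sound procedure announces the topology of $A$ with probability at least $0.9$ when $A$ is the true network.

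An estimator that is correct with probability $0.9$ throughout $\mathcal C$ is sound, so the lower bounds below apply to it.

**Proposition 1 (Separation and data length).** Let $\mu$ be the infimum of $\|T-T'\|_\infty$ over the networks $A'\in\mathcal C\subseteq\mathcal C_{\rm u}$ whose topology differs from that of $A\in\mathcal C$. Then
$$(\sigma\mu)^{-2}\le N(A,B;\mathcal C)\le L^C\mu^{-3}.$$

*Proof.* For the lower bound, stack the signals over $t=1,\dots,N$. Write the covariance of $v$ as $GG^\top$ with $G$ lower triangular, so that $\|G^{-1}\|\le\sigma$. Condition on the randomness of the procedure. The map $w\mapsto w-Tr$ is triangular with unit diagonal and preserves volume. Under $A$, the log-likelihood ratio against $A'$ is therefore
$$\xi^\top y+\tfrac12\|y\|^2,\qquad \xi=G^{-1}v,\quad y=G^{-1}(T-T')r .$$
Here $\xi$ is white and $y(t)$ depends only on $\xi(1),\dots,\xi(t-1)$. The Kullback–Leibler divergence is thus $\frac12\mathbb E\|y\|^2\le\frac12\sigma^2N\|T-T'\|_\infty^2$. The two laws must have total variation distance at least $0.8$, and Pinsker's inequality gives the bound.

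For the upper bound, the maximum principle gives $\|B(x)\|\le|x|^\nu$ for $|x|\ge1$. Hence $\|T_k\|\le C_0\rho_0^{k-\nu}$. Apply a unit impulse every $\tau$ samples, $n$ times to each input. Average the responses to estimate $T_0,\dots,T_{\tau-1}$, and set the other coefficients to zero. Each estimated entry has bias at most $C\rho_0^{\tau-\nu}$ and standard deviation at most $\sigma/\sqrt n$. For every network in the class,
$$\mathbb E\|\hat T-T\|_\infty\le C\tau LK\big(\rho_0^{\tau-\nu}+n^{-1/2}\big).$$
This is at most $\mu/30$ for $\tau=\nu+\lceil C\log(L/\mu)\rceil$ and $n=\lceil C(\tau LK/\mu)^2\rceil$. The error then exceeds $\mu/3$ with probability at most $0.1$.

Announce a topology if the networks of $\mathcal C$ within $\mu/3$ of $\hat T$ form a nonempty set and all have that topology. This procedure is sound, succeeds at $A$, and uses $nK\tau\le L^C\mu^{-3}$ samples. ∎

## IV. Lower bounds

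### A. Approximation rate

At finite accuracy, a stable response is described by few coefficients. Put $C_1=C_0/(1-\rho_0)$.

**Definition 3 (Rate).** A family of networks has *rate* $\rho\in(0,1)$ if the following holds for each $m\ge1$. There is a real scalar polynomial $\psi$, common to the family and without zeros in the closed unit disk, such that every member $A$ admits a real polynomial matrix $P_A$ of degree at most $4m$ with
$$\|A^{-1}-P_A/\psi\|_\infty\le C_1\rho^m .$$

**Lemma 2 (Rates).**

1. The class $\mathcal C_{\rm u}$ has rate $\rho_0$.
2. Fix $\lambda\in[1,2]$ and $0<h<C_0^{-2}$. The networks with $M=D=I$ and $\|(H-I)(H-\lambda I)\|\le h$ have rate $C_0^2h$.

*Proof.* For the first claim, truncate the Taylor series. For the second, put $\varphi=p^2+p$, $\psi_1=(\varphi+1)(\varphi+\lambda)$ and $Q=(H-I)(H-\lambda I)$. Then $A=\varphi I+H$ and
$$A\big((\varphi+1+\lambda)I-H\big)=\psi_1I-Q .$$
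Take $\psi=\psi_1^m$ and
$$P_A=\big((\varphi+1+\lambda)I-H\big)\sum_{k<m}Q^k\psi_1^{m-1-k}.$$
The error is $A^{-1}Q^m/\psi_1^m$, and Lemma 1 gives $|\psi_1|\ge C_0^{-2}$ on the disk. ∎

### B. Unknown coupling values

If there are many more springs than coefficients, the loss of one spring can be masked by retuning the others.

**Theorem 1 (Unknown values).** Let $A\in\mathcal C_{\rm u}$ have rate $\rho$ and $\bar dL/2$ coupling springs, with values in $[3\kappa/4,3\kappa/2]$. If $K\nu\le\bar d/80$, then for every actuator,
$$N(A,B;\mathcal C_{\rm u})\ge c\,\rho^{-2\lfloor\bar d/(160K)\rfloor}.$$

*Proof.* We may assume $m=\lfloor\bar d/(160K)\rfloor\ge1$. Let $\mathcal E$ be the set of springs outside a fixed spanning tree of the network, so that $|\mathcal E|\ge L(\bar d/2-1)$. With $y_{jk}$ the spring values, define for $\alpha\in\mathbb R^{\mathcal E}$
$$\Delta(\alpha)=\sum_{jk\in\mathcal E}\alpha_{jk}\,y_{jk}(e_j-e_k)(e_j-e_k)^\top .$$
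The identity $\Delta(\alpha)P_AB=0$ imposes at most $LK(4m+\nu)\le3L\bar d/80\le|\mathcal E|/10$ linear conditions. The orthogonal projector $\Pi$ onto their solution space has trace at least $0.9|\mathcal E|$. Hence $\Pi_{ff}\ge0.9$ for some spring $f$.

Let $\alpha$ be column $f$ of $\Pi$ divided by $-\Pi_{ff}$. Then
$$\alpha_f=-1,\qquad\sum_{g\ne f}\alpha_g^2=\frac1{\Pi_{ff}}-1\le\frac19 .$$
In $A'=A+\Delta(\alpha)$, spring $f$ is absent and the other springs remain in $[\kappa/2,2\kappa]$. The spanning tree is intact, so $A'\in\mathcal C_{\rm u}$. Since $\|\Delta\|\le4$, equation (1) gives
$$\|T-T'\|_\infty=\|A'^{-1}\Delta(A^{-1}-P_A/\psi)B\|_\infty\le4C_0C_1\rho^m .$$
Apply Proposition 1. ∎

With $\rho=\rho_0$, the bound is exponential in $\bar d/K$ for every topology and every $\kappa$. Both networks have positive components, so the sign constraints proposed in [1, Sec. VII-C] do not remove it.

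### C. Known coupling values

Known values rule out retuning. We replace the dimension count by a count of distinguishable responses.

**Theorem 2 (Known values).** Let $\mathcal A\subseteq\mathcal C_{\rm k}$ be a family of $e^{LS'}$ networks with distinct topologies and rate $\rho$. All but at most $|\mathcal A|^{1/2}$ members satisfy, for every actuator,
$$\log N(A,B;\mathcal A)\ge c\min\left\{\sqrt{\frac{S'\log(1/\rho)}K},\ \frac{S'}{K\nu}\right\}-C .$$

*Proof.* Let $u$ be the displayed minimum multiplied by a small constant. We may assume $u\ge1$. Put $\varepsilon=e^{-u}$ and $m=\lceil u/\log(1/\rho)\rceil$.

The actuators have an $\varepsilon$-net in $\|\cdot\|_\infty$ with at most $(3/\varepsilon)^{LK\nu}$ elements. For each net element $\tilde B$, the functions $P_A\tilde B/\psi$ lie in a ball of radius $C_0+C_1$ in a real normed space of dimension $LK(4m+\nu)$. Partition this ball into at most $(C/\varepsilon)^{LK(4m+\nu)}$ cells of diameter at most $\varepsilon$.

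Call $A$ exceptional if, for some $\tilde B$, it is the only member of $\mathcal A$ in its cell. The number of exceptional networks is at most
$$\exp\left(CLK\Big(\frac{u^2}{\log(1/\rho)}+\nu u\Big)\right)\le e^{LS'/2}.$$
For any other $A$ and any $B$, choose $\tilde B$ within $\varepsilon$ of $B$, and $A'\ne A$ in the same cell. Then $\|T-T'\|_\infty\le(2C_0+2C_1+1)\varepsilon$. Apply Proposition 1. ∎

The exceptional set does not depend on $B$. Tailoring the actuator to the true network therefore does not avoid the bound.

## V. Random actuators

Let $U(x)$ be an $L\times K$ polynomial matrix of degree less than $\nu$, with independent coefficients uniform on $[0,1]$. The *random actuator* is
$$B=\frac{U}{\nu\sqrt{LK}} .$$
Fix $0<\gamma\le\min\{\kappa,1/L\}$ and put $\ell=\log(1/\gamma)$. Since $L$ is large, we can absorb constants into powers of $1/\gamma$.

### A. Reduction to one column

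Fix $A\in\mathcal C$, where $\mathcal C$ is one of the two classes. For $A'\in\mathcal C$, a column $\delta=(A'-A)e_j$ is a quadratic vector polynomial with $\delta_2\in\mathbb Re_j$. All such columns lie in a union $\mathcal D$ of at most $e^{3S}$ real subspaces of dimension at most $s$, where
$$s=5d\ \text{ for }\mathcal C_{\rm u},\qquad s=4\ \text{ for }\mathcal C_{\rm k}.$$

For $\mathcal C_{\rm u}$, fix $j$ and its neighbor set in $A'$. Then $\delta_0$ and $\delta_1$ are supported on at most $2d+1$ given nodes, so the dimension is at most $4d+3$. For $\mathcal C_{\rm k}$, fix $j$ and its spring and damper neighbor sets in $A'$. This determines $\delta$ apart from its $j$-th entry, which has three coefficients. In each subspace, $\delta_2\in\mathbb Re_j$ for a fixed $j$.

Define the seminorm $\Xi(\delta)=\|U^\top A^{-1}\delta\|_\infty$.

**Lemma 3 (From one column to the network).** Let $n\ge4s$, $0<\theta\le\gamma$, and let $\Omega$ be an event. Suppose that
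$$\mathbb P\big(\Omega\text{ and }\Xi(\delta)\le t\big)\le(t/\theta)^n \tag{2}$$
for all $\delta\in\mathcal D$ with $\|\delta\|_2=1$ and all $0<t<\theta$. Then, with probability at least $\mathbb P(\Omega)-\gamma$,
$$\log N(A,B;\mathcal C)\le C\big(\log(1/\theta)+S/n\big).$$

*Proof.* Since $\|U\|_\infty\le L^{7/2}$, we always have $\Xi(\delta)\le\gamma^{-4}\|\delta\|_2$. Put $\varepsilon=\theta^{24}e^{-12S/n}$ and $t=2\gamma^{-4}\varepsilon$, so that $t/\theta\le\varepsilon^{3/4}$.

The unit vectors of $\mathcal D$ have an $\varepsilon$-net with at most $e^{3S}(3/\varepsilon)^s\le e^{3S}\varepsilon^{-n/2}$ elements. By (2), the probability that $\Omega$ holds and some net element has $\Xi\le t$ is at most
$$e^{3S}\varepsilon^{n/4}=\theta^{6n}\le\gamma .$$
On the rest of $\Omega$, we obtain $\Xi(\delta)\ge\varepsilon\|\delta\|_2$ throughout $\mathcal D$.

If $A'$ has a different topology, some spring or damper differs by at least $\kappa/2$. Some column of $\Delta=A'-A$ then has $\|\delta\|_2\ge\kappa/4$. By symmetry and (1),
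$$49\|T-T'\|_\infty\ge\|\Delta T\|_\infty\ge\gamma^4\,\Xi(\delta)\ge\gamma^5\varepsilon/4 .$$
Apply Proposition 1. ∎

To verify (2) we use an elementary estimate.

**Lemma 4 (Small balls).** Let $u$ be uniform on $[0,1]^n$, and let $Z$ be a linear map into a real Hilbert space with $\mathrm{sv}_k(Z)\ge\eta>0$. Then
$$\mathbb P(\|Zu\|\le t)\le(2t\sqrt n/\eta)^k .$$

*Proof.* Project onto the first $k$ left singular vectors. By the Cauchy–Binet formula, the resulting $k\times n$ matrix has a $k\times k$ minor of modulus at least $(\eta/\sqrt n)^k$. Condition on the other $n-k$ coordinates of $u$. The projected vector then has density at most $(\sqrt n/\eta)^k$, and a ball of radius $t$ has volume at most $(2t)^k$. ∎

### B. Static actuators

A few static gains cannot excite all modes of a pole of high multiplicity, so a separation condition is introduced.

**Definition 4 (Regular network).** A network is *$\gamma$-regular* if $\det A$ has $2L$ simple zeros $x_i=1/z_i$, and the expansion
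$$A^{-1}(x)=\sum_{i=1}^{2L}\frac{R_i}{1-z_ix}$$
satisfies $\|R_i\|\le1/\gamma$ and $|z_i-z_k|\ge\gamma$ for $i\ne k$.

The next lemma is the main step. The impulse response of $A^{-1}\delta$ either spans many directions, which random gains are unlikely to miss, or consists essentially of a few modes, which cannot cancel each other.

**Lemma 5 (Static actuators).** Let $\nu=1$ and let $A$ be $\gamma$-regular. There is an event $\Omega$ of probability at least $1-\gamma$ such that, for every $m\ge1$, inequality (2) holds with $n=mK$ and $\theta=\gamma^{23m}$.

*Proof.* Let the complex unit vector $u_i$ span $\ker A(x_i)$. Let $\Omega$ be the event that $\|U^\top u\|\ge\gamma^3$ for all $3L$ vectors $u\in\{u_1,\dots,u_{2L},e_1,\dots,e_L\}$. Each of them has a coordinate whose real or imaginary part has modulus at least $(2L)^{-1/2}$. Conditioning on all but one entry of $U$ gives
$$\mathbb P(\Omega^c)\le6L\sqrt{2L}\,\gamma^3\le\gamma .$$

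*Step 1: modal expansion.* Fix a unit $\delta\in\mathcal D$ with $\delta_2\in\mathbb Re_j$, and put $f=A^{-1}\delta$, $z_0=0$ and $u_0=e_j$. By Lemma 1, the points $z_0,\dots,z_{2L}$ lie in the unit disk and are $\gamma$-separated. We have $f(\infty)=M^{-1}\delta_2\in\mathbb Re_j$, and $A(x_i)R_i=0$. Hence
$$f(x)=\sum_{i=0}^{2L}\frac{c_iu_i}{1-z_ix}$$
for some complex $c_i$. From $\delta=Af$ we get $1\le49\sqrt3\,(2L+1)\max_i|c_i|$. Thus some index $i_*$ has $|c_{i_*}|\ge\gamma^2$.

We also need that every function $g=\sum_{i=0}^{2L}a_iu_i/(1-z_ix)$ satisfies
$$\max_i|a_i|\le\gamma^{-3}g^*,\qquad g^*=\max_{k\le2}\|g_k\| . \tag{3}$$
Indeed, $Ag$ is a polynomial of degree at most two, with coefficients of norm at most $49g^*$. For $i\ge1$ we have $a_iu_i=R_i\,(Ag)(x_i)$ and $|x_i|\le9$, so $|a_i|\le Cg^*/\gamma$. Finally, $|a_0|\le g^*+\sum_{i\ge1}|a_i|$.

Now put $J=[f_0\ \cdots\ f_{3m+2}]$ and $\eta=\gamma^{22m}$.

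*Step 2: the case $\mathrm{sv}_{m+1}(J)>\eta$.* If $\Xi(\delta)\le t$, each column $u$ of $U$ satisfies $\|J^\top u\|\le t$. The columns are independent. By Lemma 4, this has probability at most $(2t\sqrt L/\eta)^{mK}\le(t/\theta)^{mK}$.

*Step 3: the case $\mathrm{sv}_{m+1}(J)\le\eta$.* Choose $J'=[f'_0\ \cdots\ f'_{3m+2}]$ of rank at most $m$ with $\|J-J'\|\le\eta$. The equations
$$\sum_{k=0}^{3m}\chi_kf'_{k+b}=0,\qquad b=0,1,2,$$
impose at most $3m$ conditions, so they have a unit solution. Put $\chi(z)=\sum_k\chi_kz^k$. For $b=0,1,2$,
$$\Big\|\sum_ic_i\chi(z_i)z_i^bu_i\Big\|=\Big\|\sum_k\chi_kf_{k+b}\Big\|\le\eta .$$
By (3), $|c_i\chi(z_i)|\le\gamma^{-3}\eta$ for all $i$.

Let $\mathcal I$ be the set of indices for which $z_i$ is at distance less than $\gamma/2$ from a root of $\chi$. By separation, $|\mathcal I|\le3m$. Write $\chi(z)=a\prod_k(z-\zeta_k)$, and note that $|a|\prod_k(1+|\zeta_k|)\ge1$. For $i\notin\mathcal I$,
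$$1+|\zeta_k|\le2+|z_i-\zeta_k|\le(5/\gamma)|z_i-\zeta_k| .$$
Therefore $|\chi(z_i)|\ge(\gamma/5)^{3m}\ge\gamma^{6m}$, and
$$|c_i|\le\gamma^{16m-3}\qquad(i\notin\mathcal I).$$

To isolate mode $i_*$, let $\tilde\chi(z)=\prod_{i\in\mathcal I\setminus\{i_*\}}(z-z_i)$. The moduli of its coefficients sum to at most $2^{3m}\le\gamma^{-m}$, and $|\tilde\chi(z_{i_*})|\ge\gamma^{3m}$. Also $2L\|U\|\le\gamma^{-3}$. On $\Omega$,
$$\gamma^{-m}\,\Xi(\delta)\ge\Big\|\sum_k\tilde\chi_kU^\top f_k\Big\|=\Big\|\sum_ic_i\tilde\chi(z_i)U^\top u_i\Big\|\ge\gamma^{3m+5}-\gamma^{15m-6}\ge\gamma^{3m+6}.$$
Thus $\Xi(\delta)\ge\gamma^{10m}>\theta$, and the probability in (2) is zero. ∎

On $\Omega$ we have $u_i^\top B\ne0$ for all $i$, so $A$ and $B$ are left coprime. Since $A_2$ is diagonal and $B$ is known, the conditions of [1, Prop. 5] hold at these networks.

### C. Dynamic actuators

Filters supply the required directions themselves, and no regularity is needed.

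**Lemma 6 (Dynamic actuators).** If $\nu\ge3$, then (2) holds with $\Omega$ the sure event, $n=K(\nu-2)$ and $\theta=\gamma^7$.

*Proof.* Fix a unit $\delta$ and an entry $\delta^{(i)}$ with $\|\delta^{(i)}\|_2\ge L^{-1/2}$. Let $Z$ map a vector polynomial $u$ of degree less than $\nu$ to $u^\top A^{-1}\delta$. For a real scalar polynomial $y$ of degree at most $\nu-3$,
$$Z(yAe_i)=y\,\delta^{(i)},\qquad\|yAe_i\|_2\le49\|y\|_2 .$$

Factor $\delta^{(i)}=a\,l_1l_2$, where each $l_k$ is $1-\zeta x$ or $x-\zeta$ with $|\zeta|\le1$. Then $|a|\ge1/(4\sqrt L)$. On polynomials of degree less than $\nu$, multiplication by $1-\zeta x$ is undone by multiplying by $\sum_{k<\nu}\zeta^kx^k$ and truncating. It therefore reduces $\|\cdot\|_2$ by a factor of at most $\nu$. Reversing the coefficients gives the same for $x-\zeta$. Hence
$$\mathrm{sv}_{\nu-2}(Z)\ge\frac1{196\,\nu^2\sqrt L}\ge\gamma^5 .$$
Apply Lemma 4 to the $K$ independent columns of $U$, using $2\sqrt{L\nu}\le\gamma^{-2}$. ∎

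### D. Upper bounds

**Theorem 3 (Random actuators).** For each fixed network in the indicated class, each of the following holds with probability at least $1-2\gamma$ over the random actuator.

1. If $\nu=1$ and $A$ is $\gamma$-regular, then $\log N(A,B;\mathcal C_{\rm u})\le C\ell(1+d/K)$.
2. If $\nu=1$ and $A$ is $\gamma$-regular, then $\log N(A,B;\mathcal C_{\rm k})\le C\big(\ell+\sqrt{S\ell/K}\big)$.
3. If $K(\nu-2)\ge20d$, then $\log N(A,B;\mathcal C_{\rm u})\le C\ell$.
4. If $K(\nu-2)\ge16$, then $\log N(A,B;\mathcal C_{\rm k})\le C\big(\ell+S/(K\nu)\big)$.

*Proof.* For items 1 and 2, combine Lemmas 3 and 5 with $m=\lceil4s/K+\sqrt{S/(K\ell)}\,\rceil$. This gives
$$\log N\le C\big(\ell+s\ell/K+\sqrt{S\ell/K}\big).$$
Insert the two values of $s$, and use $S\le2d\ell$ in item 1. For items 3 and 4, combine Lemmas 3 and 6, using $S\le2d\ell$ and $\nu-2\ge\nu/3$. ∎

## VI. Matching bounds

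### A. A family of typical networks

Consider networks with
$$M=D=I,\qquad H=I+Y_0+E, \tag{4}$$
where $E$ is diagonal with entries in $[0,1/L]$. Small random tolerances $E$ make these networks regular.

**Lemma 7 (Regularity).** Fix a Laplacian $Y_0$ with $\|Y_0\|\le4$. If the diagonal entries of $E$ are independent and uniform on $[0,1/L]$, then (4) is $L^{-6}$-regular with probability at least $1-C/L$.

*Proof.* We use Minami's estimate [19], [20]. If independent diagonal entries with densities at most $\varrho$ are added to a fixed real symmetric $L\times L$ matrix, then a given interval of length $\xi$ contains two or more eigenvalues with probability at most $(\pi\varrho L\xi)^2/2$.

Here $\varrho=L$. Cover $[1,6]$ by $5L^5$ intervals of length $2L^{-5}$, overlapping by half. With probability at least $1-C/L$, the eigenvalues $h_i$ of $H$ are $L^{-5}$-separated. The zeros of $\det A$ are $\frac32\pm\mathrm i\sqrt{h_i-1/4}$, so their reciprocals are $cL^{-5}$-separated. Orthogonal diagonalization of $H$ gives $\|R_i\|\le C$. ∎

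**Lemma 8 (Many graphs with a small rate).** Let $\kappa=1/L$. There is a set $\mathcal G$ of at least $e^{cLS}$ connected graphs, each with maximum degree at most $d$ and at least $\max\{L,dL/25\}$ edges, with the following property. For every $E$, the networks (4) with springs $\kappa$ on these graphs form a family of rate $L^{-1/3}$. If $d=L-1$, then $\mathcal G$ contains a fraction $1-o(1)$ of all graphs on the $L$ nodes.

*Proof.* Suppose first that $d\le\sqrt L$. Start from a path through all nodes. Add $n=\lfloor(d-2)L/8\rfloor\ge dL/25$ edges one at a time, each between nonadjacent nodes of degree less than $d$. At most $2n/(d-2)\le L/4$ nodes ever reach degree $d$, so each step offers at least $L^2/4$ choices. We obtain at least
$$\frac{(L^2/4)^n}{n!}\ge(2L/d)^n\ge e^{cLS}$$
graphs. They satisfy $\|H-I\|\le3/\sqrt L$. Apply Lemma 2 with $\lambda=1$.

If $d>\sqrt L$, include each edge independently with probability $\tau=(d+1)/(2L)\le1/2$. With probability $1-o(1)$ the graph is connected, as $\tau\gg(\log L)/L$, and all degrees lie in $[d/4,d]$, by Chernoff's bound.

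The matrix Bernstein inequality [21] states that independent centered symmetric $L\times L$ matrices with $\|Z_e\|\le b$ and $\|\sum_e\mathbb EZ_e^2\|\le v$ satisfy
$$\mathbb P\Big(\Big\|\sum_eZ_e\Big\|\ge t\Big)\le2L\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
For the centered terms of the unweighted Laplacian we can take $b=2$ and $v=L$. Hence, with probability $1-o(1)$,
$$\big\|Y_0-\tau(I-\mathbf 1\mathbf 1^\top/L)\big\|\le3\sqrt{(\log L)/L}.$$

Let $\mathcal G$ consist of the graphs with these three properties. Lemma 2 applies with $\lambda=1+\tau$ and $h=C\sqrt{(\log L)/L}$. Each member has at least $dL/8$ edges, and hence probability at most $\tau^{dL/8}$. Thus $|\mathcal G|\ge\frac12\tau^{-dL/8}\ge e^{cLS}$. For $d=L-1$ the random graph is uniform. ∎

### B. The required data length

Define the data length for the worst regular network and its best actuator:
$$N^*(\mathcal C)=\sup_{\substack{A\in\mathcal C\\ L^{-6}\text{-regular}}}\ \inf_B\ N(A,B;\mathcal C).$$

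**Theorem 4 (Data length).** Let $\kappa=1/L$, $3\le d<L$ and $1\le K,\nu\le L^2$.

1. If $\nu=1$ or $K\nu\le d/1000$, then $\log N^*(\mathcal C_{\rm u})\asymp(1+d/K)\log L$.
2. If $K\nu\ge60d$, then $\log N^*(\mathcal C_{\rm u})\asymp\log L$.
3. For all $K$ and $\nu$, with $S=d\log(eL/d)$,
$$\log N^*(\mathcal C_{\rm k})\asymp\log L+\min\left\{\sqrt{\frac{S\log L}K},\ \frac S{K\nu}\right\}.$$

*Proof.* For the upper bounds, use Theorem 3 with $\gamma=L^{-6}$, noting that static actuators are admissible for every $\nu$. Item 1 is immediate. In item 2, either $\nu\ge3$ and $K(\nu-2)\ge20d$, or $K\ge30d$ and the static bound suffices. In item 3, both bounds are available if $\nu\ge18$. For $\nu<18$ the static bound suffices, because $\sqrt{S\ell/K}\le\ell+18S/(K\nu)$.

For the lower bounds, average Lemma 7 over $\mathcal G$. There is a single $E$ for which at least half of the networks in Lemma 8 are regular. Let $\mathcal A$ be this set of regular networks.

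Every member has a cycle. Removing a spring on it changes $T$ by at most $2C_0^2/L$. By Proposition 1, $N\ge cL^2$ in both classes, which proves item 2 and supplies the term $\log L$ in the other items.

Every member also has $\bar d\ge2d/25$. If $K\nu\le d/1000$, Theorem 1 gives
$$\log N\ge\tfrac23\lfloor d/(2000K)\rfloor\log L-C .$$
Together with $N\ge cL^2$, this proves item 1. The latter bound alone covers the case $\nu=1$, $K>d/1000$. Finally, Theorem 2 applied to $\mathcal A$, with $S'\ge cS$ and $\rho=L^{-1/3}$, proves item 3. ∎

For dense graphs, the worst case is typical.

**Corollary 1 (Almost every graph, one excitation).** Let $K=\nu=1$, $d=L-1$ and $\kappa=1/L$. In (4), place springs $\kappa$ on a uniformly random graph and draw $E$ as in Lemma 7. With probability tending to one,
$$\inf_BN(A,B;\mathcal C_{\rm u})=e^{\Theta(L\log L)},\qquad\inf_BN(A,B;\mathcal C_{\rm k})=e^{\Theta(\sqrt{L\log L})}.$$
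The lower bounds remain valid when all masses and ground connections are known.

*Proof.* With probability tending to one, the network is regular and its graph lies in $\mathcal G$. For each $E$, Theorem 2 excludes at most $|\mathcal G|^{1/2}$ graphs. Apply Theorems 1–3 with $S\asymp L$. The alternative networks in Theorems 1 and 2 have the same $M$, $D$ and $E$. ∎

## VII. Discussion

### A. Stiff springs

The factor $\log L$ in item 1 of Theorem 4 does not require weak couplings. For $K\nu\le cd$, that item holds for every $\kappa\in[1/L,1/d]$. The upper bound is Theorem 3.

For the lower bound, take a clique on $d$ nodes and attach a path to one of them. Let $W$ be the other $d-1$ clique nodes. Use (4) with springs $\kappa$ and a choice of $E$ that makes the network regular. Let $\Pi$ project orthogonally onto the vectors supported on $W$ with zero sum. Then $\Pi Y_0=\kappa d\,\Pi$ and $\Pi E(I-\Pi)=u\mathbf 1_W^\top$ for a real vector $u$. Hence
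$$\big((\varphi+1+\kappa d)I+\Pi E\Pi\big)\,\Pi T=\Pi B-u\mathbf 1_W^\top T .$$

Truncating the Neumann series after $m$ terms approximates $\Pi T$ within $C_0(C_0/L)^m$. The columns of the approximation lie in the complex span of at most $n=K(2m+\nu)+m$ fixed real vectors. Any change $\Delta$ of the $\binom{d-1}2$ springs inside $W$ satisfies $\Delta=\Delta\Pi$, and it annihilates these vectors under at most $dn$ linear conditions. For $m$ a small multiple of $d/K$, we have $dn\le\binom{d-1}2/10$. The proof of Theorem 1 then gives $\log N\ge c(d/K)\log L$.

### B. Actuator placement

The upper bounds use actuators that reach all nodes, and they fail in general if only $K$ nodes are actuated. Consider a path of the form (4) with $\kappa=1/L$ and $K\le cL$. It has three consecutive nodes at distance at least $2m$ from every actuated node, for some $m\asymp L/K$. The matrix $P_A$ of Lemma 2 has degree less than $2m$ in $H$, so $P_AB$ vanishes on these three rows. Adding a spring between the outer two changes $T$ by at most $CL^{-m/3}$. Hence $\log N\ge c(L/K)\log L$, although the degree is two. This is the attenuation mechanism of [7].

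### C. Scope

The lower bounds use the fact that different networks can share one disturbance spectrum. They do not apply if the noise model is known to be $F=I$, because the disturbance then carries information about $A$.

The upper bounds concern data length only, since the procedure in Proposition 1 searches the whole class. The constants in the exponents are not matched. For unknown values and dynamic actuators, the transition to polynomial data length is located only within $d/1000<K\nu<60d$.

## VIII. Conclusion

For uniformly damped second order networks with couplings of size $1/L$ and the stated noise and regularity conditions, the worst-case data length has been determined up to constants in the exponent, apart from the transition range just mentioned. With static actuators and $d\le L^{0.99}$, the exponent of $L$ grows as $d/K$ for unknown coupling values and as $\sqrt{d/K}$ for known ones. The consistency theorem for one excitation signal therefore has no polynomial finite-data counterpart for static actuators and growing degree, even with positive and known components. One signal does suffice with polynomial data if it is distributed over the nodes through random filters with at least $60d$ taps.
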